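\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\Fm}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cuml}{\mathsf{cuml}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\as}{\mathsf{as}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\sysc}{\mathsf{c}}

\title{Representation Theorems for Cumulative Propositional\\ Dependence Logics of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

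\begin{document}
\maketitle

\begin{abstract}
This paper proves representation theorems for cumulative models of width $k$, in which each state is labelled by at most $k$ teams. Kontinen, Meier and Sauerwald showed that System~C captures the cumulative models of unrestricted width for propositional dependence logic over finitely many variables. We give a sound and complete calculus for every finite width. It applies to any set of variables and, more generally, to every compact logic with conjunction. For propositional dependence logic, we also determine the resulting hierarchy. Width one coincides with preferential entailment and is axiomatized by System~C and one further rule. No finite width $k\geq 2$ can be axiomatized, uniformly over finite sets of variables, by postulates with a bounded number of conditionals. Over $n$ variables, the hierarchy is strict up to width $\binom{2^n}{2^{n-1}}$, where it reaches System~C.
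\end{abstract}

\section{Introduction}

Intelligent agents draw conclusions from what is normally the case, and what they reason about is often a collection of objects, such as a database. Non-monotonic logics address the first aspect and team semantics addresses the second. The two meet in cumulative models in the style of Kraus, Lehmann and Magidor (1990) (KLM) whose states are labelled by teams. In this paper, we ask how the logic of such models depends on their \emph{width}, the number of teams that a state may carry.

Sauerwald, Meier and Kontinen (2025) (SMK) studied preferential models for propositional dependence logic. These have one team per state and are partially ordered. SMK showed that they satisfy System~C and may violate System~P, but did not axiomatize them. Kontinen, Meier and Sauerwald (2026) (KMS) then proved that, over finitely many variables, System~C is complete when labels are arbitrary sets of teams. They also proved that one team per state suffices in the absence of dependence atoms. They give no corresponding result in the presence of these atoms.

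For unrestricted width, general results exist. Freund and Lehmann (1993, Theorem~4.5) represent cumulative operations over any compact consequence operation, without assumptions on connectives. They give no representation for their counterpart of the rule (Or). Ding et al.\ (2024) treat a lattice-based logic, for which singleton labels suffice for System~C. Closest to our first theorem is the work of Gabbay and Schlechta (2008a; 2008b) on smooth structures whose domain is not closed under unions. Their conditions concern the function that selects the minimal points of each set. In our setting the points are whole labels, and an entailment relation does not reveal which labels are selected. Our proof recovers suitable labels from derivability in a calculus.

\paragraph{Contributions.}
We consider the following logics, over finite or infinite sets of variables:
\begin{itemize}
\item Propositional logic with team semantics \hfill ($\TPL$)
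\item Propositional dependence logic \hfill ($\PDL$)
\end{itemize}
Our results are as follows.
\begin{description}
\item[Representation Theorem for Width $k$:]
For every compact logic with conjunction and every finite $k\geq1$, a calculus System~C$_k$ captures the cumulative models of width at most $k$ (Theorem~\ref{thm:k}). This covers $\PDL$, and also propositional inclusion and independence logic.
\item[Representation Theorem for Width One:]
If such a logic can also express Boolean disjunction, as $\PDL$ can, then models of width one and preferential models induce the same relations. They are captured by System~C with (Or) for Boolean disjunction (Theorem~\ref{thm:one}).
\item[No Bounded Postulates for Larger Width:]
For $\PDL$ and finite $k\geq2$, no postulates with a bounded number of conditionals capture width $k$ over all finite sets of variables. This includes non-Horn postulates (Theorem~\ref{thm:neg}).
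\item[The Width of System~C:]
For any logic with conjunction, we characterize the widths for which System~C is complete (Theorem~\ref{thm:crit}). For $\PDL$, the least such width is $\binom{2^n}{2^{n-1}}$ over $n$ variables and $|N|$ over an infinite set $N$. All smaller widths give pairwise different classes (Theorem~\ref{thm:width}).
\end{description}
The theorem of KMS for $\PDL$ is thus the top level of a strict hierarchy, and each finite level has its own representation theorem.

\section{Preliminaries}

Throughout, $N$ is a non-empty, possibly infinite set of variables. The letter $k$ denotes a positive integer, and $\kappa,\lambda$ denote non-zero cardinals.

\paragraph{Propositional Logic with Team Semantics ($\TPL$).}
Formulas are built from $p$, $\neg p$, $\bot$ and $\top$, for $p\in N$, by $\wedge$ and $\vee$. A \emph{team} over $N$ is a set $X$ of valuations $v\colon N\to\{0,1\}$. It satisfies a literal if all its members do. Every team satisfies $\top$, only the empty team satisfies $\bot$, and $\wedge$ has its usual meaning. Finally, $X\models\varphi\vee\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$. We call this logic $\TPL_N$. Its formulas are \emph{flat}: a team satisfies them exactly when all its singleton subteams do.

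\paragraph{Propositional Dependence Logic ($\PDL$).}
The logic $\PDL_N$ adds atoms $\mathrm{dep}(\vec a,b)$, where $\vec a$ may be empty. A team satisfies such an atom if any two of its members that agree on $\vec a$ agree on $b$. Formulas of $\PDL_N$ hold in the empty team and are \emph{downward closed}, that is, preserved under subteams. They are also \emph{local}: if $F\subseteq N$ contains the variables of $\varphi$, then $X\models\varphi$ if and only if $X|_F\models\varphi$, where $X|_F=\{v|_F\mid v\in X\}$.

\begin{proposition}[Yang and V\"a\"an\"anen 2016]\label{prop:yv}
Let $M$ be a non-empty set of teams over a finite non-empty set $F$. There is a $\PDL_F$-formula $\Theta_M$ whose models over $F$ are exactly the subteams of members of $M$.
\end{proposition}

\paragraph{Generic View on Logics.}
A \emph{logic} $\Lg=\langle\Fm,\Omega,\models\rangle$ consists of a non-empty set of formulas, a set of interpretations and a satisfaction relation. Entailment $\varphi\models\psi$ and equivalence $\varphi\equiv\psi$ mean inclusion and equality of the sets of models. The logic has \emph{conjunction} if for all $\varphi,\psi$ some formula $\varphi\wedge\psi$ defines the intersection of their sets of models. It has \emph{Boolean disjunction} if some formula $\varphi\sqcup\psi$ always defines the union. By Proposition~\ref{prop:yv} and locality, $\PDL_N$ has Boolean disjunction.

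For $M\subseteq\Omega$, we write $M\models\varphi$ if all members of $M$ satisfy $\varphi$, and we put $\Th(M)=\{\varphi\mid M\models\varphi\}$. A \emph{theory} is a non-empty set of formulas closed under conjunction and under entailment from a single formula.

We call $\Lg$ \emph{compact} if $\{\Th(\{\omega\})\mid\omega\in\Omega\}$ is closed in the product space $\{0,1\}^{\Fm}$. Explicitly, if a set of formulas agrees on each finite part of $\Fm$ with the theory of some interpretation, then it is the theory of an interpretation. With classical negation, this is the usual notion.

A \emph{local team logic} has the teams over $N$ as interpretations, and the truth of each of its formulas in $X$ depends only on $X|_F$ for some finite $F$. Examples are $\TPL_N$, $\PDL_N$ and their extensions by inclusion or independence atoms.

\begin{lemma}\label{lem:compact}
Every local team logic is compact. Moreover, in a compact logic with conjunction:
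\begin{enumerate}[(a)]
\item If $x\subseteq\Fm$ agrees on each finite part of $\Fm$ with some $\Th(M)$ where $|M|\leq k$, then $x=\Th(M)$ for some $M$ with $|M|\leq k$.
\item Every theory equals $\Th(M)$ for some $M$ with $|M|\leq|\Fm|$.
\end{enumerate}
\end{lemma}

The proof is routine and appears in the supplemental material.

\section{System C and Cumulative Models}

Fix a logic with conjunction. An \emph{entailment relation} is a binary relation $\nm$ on its formulas, and a statement $\varphi\nm\psi$ is a \emph{conditional}. We put $C(\varphi)=\{\psi\mid\varphi\nm\psi\}$.

\paragraph{System C.}
This system consists of the axiom (Ref) $\varphi\nm\varphi$ and four rules:
\[
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}
\qquad
\frac{\varphi\nm\psi\quad\psi\models\gamma}{\varphi\nm\gamma}\ \text{(RW)}
\]
\[
\frac{\varphi\nm\psi\quad\varphi\wedge\psi\nm\gamma}{\varphi\nm\gamma}\ \text{(Cut)}
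\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\wedge\psi\nm\gamma}\ \text{(CM)}
\]
We use two consequences due to KLM, whose derivations need only conjunction. First, every $C(\varphi)$ is a theory. Second,
\begin{equation}\tag{Eq}
\varphi\nm\psi\ \text{ and }\ \psi\nm\varphi\quad\text{imply}\quad C(\varphi)=C(\psi).
\end{equation}
The rule (Or$_\vee$) infers $\varphi\vee\psi\nm\gamma$ from $\varphi\nm\gamma$ and $\psi\nm\gamma$. Adding it to System~C gives \emph{System~P}. The same rule with $\sqcup$ in place of $\vee$ is called (Or$_\sqcup$).

\paragraph{Relational Models.}
A \emph{relational model} $\langle\St,\ell,R\rangle$ has a set $\St$ of states, a labelling $\ell\colon\St\to\mathcal P(\Omega)$ and a binary relation $R$ on $\St$. Let $\St(\varphi)=\{s\mid\ell(s)\models\varphi\}$. A state $s\in\St(\varphi)$ is \emph{minimal} in $\St(\varphi)$ if no $t\in\St(\varphi)$ has $t\,R\,s$. The model \emph{induces} the relation in which $\varphi\nm\psi$ holds when all minimal states of $\St(\varphi)$ lie in $\St(\psi)$.

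\begin{definition}
A relational model is \emph{cumulative} if each $\St(\varphi)$ is \emph{smooth}: for every non-minimal $s\in\St(\varphi)$ there is a minimal $t\in\St(\varphi)$ with $t\,R\,s$. A cumulative model
\begin{itemize}
\item has \emph{width at most $\kappa$} if $|\ell(s)|\leq\kappa$ for all states $s$;
\item is \emph{strong} if $R$ is asymmetric and each $\St(\varphi)$ has exactly one minimal state;
\item is \emph{ordered} if $R$ is a strict partial order;
\item is \emph{preferential} if it is ordered and all labels are singletons.
\end{itemize}
\end{definition}

Cumulative models satisfy System~C. The rules (Ref), (LLE) and (RW) are immediate. If $\varphi\nm\psi$, then by smoothness $\St(\varphi)$ and $\St(\varphi\wedge\psi)$ have the same minimal states, which gives (Cut) and (CM).

\paragraph{System C$_k$.}
Our calculus allows several conclusions in intermediate steps. A \emph{sequent} $\varphi\Rightarrow\Delta$ consists of a formula and a finite non-empty set of formulas. It is \emph{true} in a model if each minimal state of $\St(\varphi)$ lies in $\St(\delta)$ for some $\delta\in\Delta$. Commas on the right denote unions.

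For finite non-empty $\Sigma$, write $\alpha\models_k\Sigma$ if for every $M\models\alpha$ with $|M|\leq k$ there is a $\sigma\in\Sigma$ with $M\models\sigma$. \emph{System~C$_k$} has the axiom (Ref) $\varphi\Rightarrow\varphi$ and the following rules:
\[
\frac{\varphi\Rightarrow\Delta,\alpha\qquad\varphi\Rightarrow\Delta,\beta}{\varphi\Rightarrow\Delta,\alpha\wedge\beta}\ \text{(And)}
\qquad
\frac{\varphi\Rightarrow\Delta,\alpha\qquad\alpha\models_k\Sigma}{\varphi\Rightarrow\Delta,\Sigma}\ \text{(RW$_k$)}
\]
\[
\frac{\begin{array}{c}
\varphi_i\Rightarrow\varphi_0,\dots,\varphi_{i-1}\quad(1\leq i\leq m)\\
\varphi_m\Rightarrow\Delta\qquad\quad\varphi_0\Rightarrow\Delta,\ \varphi_1\wedge\dots\wedge\varphi_m
\end{array}}{\varphi_0\Rightarrow\Delta}\ \text{(Chain)}
\]
Here $m\geq1$, and $\Delta$ may be empty in (And) and (RW$_k$). \emph{Weakening}, which enlarges the right-hand side, is a special case of (RW$_k$).

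Non-monotonic sequents with several conclusions occur in Lehmann's (1992) plausibility logic, which Schlechta (1996) proved incomplete for smooth models. The rule (Chain) is a negation-free rule form of the conditions $(\mu\mathit{Cum}\,i)$ of Gabbay and Schlechta (2008a).

\begin{definition}
An entailment relation $\nm$ \emph{satisfies System~C$_k$} if $\varphi\nm\psi$ holds whenever $\varphi\Rightarrow\psi$ is derivable from $\{\alpha\Rightarrow\beta\mid\alpha\nm\beta\}$.
\end{definition}

In $\PDL$, the side condition $\models_k$ reduces to ordinary entailment and a pigeonhole rule. The proof is in the supplemental material.

\begin{proposition}\label{prop:split}
Over $\PDL_N$, the rule (RW$_k$) is interderivable with the combination of weakening, the replacement of one conclusion by a formula that it entails, and
\[
\frac{\varphi\Rightarrow\Delta,\ \alpha_0\sqcup\dots\sqcup\alpha_k}
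{\varphi\Rightarrow\Delta,\ \bigsqcup_{j\neq0}\alpha_j,\ \dots,\ \bigsqcup_{j\neq k}\alpha_j}\ \text{(Split$_k$)}.
\]
\end{proposition}

\paragraph{Classes of Entailment Relations.}
We write $\Lg^{\sysc}$, $\Lg^{\sysc_k}$, $\Lg^{\mathsf p}$ and $\Lg^{\mathsf{c+or}}$ for the relations over $\Lg$ that satisfy System~C, System~C$_k$, System~P, and System~C with (Or$_\sqcup$), respectively.

The classes $\Lg^{\cuml}$, $\Lg^{\str}$, $\Lg^{\ord}$ and $\Lg^{\pref}$ consist of the relations induced by cumulative, strong, ordered and preferential models. The class $\Lg^{\as}$ comes from cumulative models with asymmetric $R$. A suffix $[\kappa]$ restricts the models to width at most $\kappa$.

In $\TPL$ and $\PDL$, an empty label can be replaced by $\{\emptyset\}$. Hence $\as[1]$ corresponds to what KMS call asymmetric models.

\section{Representation Theorems}

Our starting point is the following result.

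\begin{proposition}[KMS 2026]\label{prop:kms}
For finite $N$, $\PDL_N^{\cuml}=\PDL_N^{\str}=\PDL_N^{\sysc}$.
\end{proposition}

We first characterize every finite width. We then show that width one has a simple axiomatization by postulates, while the other finite widths do not. Finally, we find the width at which Proposition~\ref{prop:kms} is reached.

\subsection{Models of Bounded Width}

\begin{theorem}\label{thm:k}
Let $\Lg$ be a compact logic with conjunction, for instance $\PDL_N$ for any $N$. For every finite $k\geq1$,
\[
\Lg^{\cuml[k]}=\Lg^{\as[k]}=\Lg^{\sysc_k}.
\]
\end{theorem}

We fix such a logic and begin with soundness.

\begin{proposition}\label{prop:sound}
The sequents true in a cumulative model of width at most $k$ are closed under System~C$_k$.
\end{proposition}
\begin{proof}
The cases (Ref), (And) and (RW$_k$) follow directly from the definitions. Assume the premises of (Chain). Let $s$ be minimal in $\St(\varphi_0)$, and suppose that $s$ lies in no $\St(\delta)$ with $\delta\in\Delta$. By the last premise, $s\in\St(\varphi_i)$ for all $i$.

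We show by induction that $s$ is minimal in each $\St(\varphi_i)$. If this fails for $i\geq1$, smoothness gives a minimal $t\in\St(\varphi_i)$ with $t\,R\,s$. The premise for $i$ places $t$ in $\St(\varphi_j)$ for some $j<i$, contrary to the induction hypothesis. So $s$ is minimal in $\St(\varphi_m)$, which contradicts $\varphi_m\Rightarrow\Delta$.
\end{proof}

For completeness, KMS label a state by all teams that satisfy $C(\varphi)$. Such labels are too large for us. We obtain small ones from minimal sets of formulas, by a Lindenbaum argument of the kind used for multiple-conclusion relations (Scott 1974).

Fix a set of sequents closed under (Ref), (And) and (RW$_k$), and let $\varphi\Rightarrow\Delta$ express membership in it. A \emph{transversal for $\varphi$} is a set $x\subseteq\Fm$ that meets every $\Delta$ with $\varphi\Rightarrow\Delta$. Let $\Tr(\varphi)$ be the set of inclusion-minimal transversals for $\varphi$.

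\begin{lemma}\label{lem:tr}
For every formula $\varphi$:
\begin{enumerate}[(a)]
\item If $H\subseteq\Fm$ includes no $\Delta$ with $\varphi\Rightarrow\Delta$, then some $x\in\Tr(\varphi)$ is disjoint from $H$.
\item For $x\in\Tr(\varphi)$, we have $\alpha\in x$ if and only if $\varphi\Rightarrow\Delta,\alpha$ for some finite, possibly empty $\Delta$ disjoint from $x$.
\item Each $x\in\Tr(\varphi)$ contains $\varphi$ and equals $\Th(M_x)$ for some $M_x$ with $|M_x|\leq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\Fm\setminus H$ is a transversal. Since right-hand sides are finite, the intersection of a chain of transversals is a transversal. By Zorn's lemma, $\Fm\setminus H$ includes a minimal one.

(b) The direction from right to left holds because $x$ meets $\Delta\cup\{\alpha\}$. If $\alpha\in x$, then $x\setminus\{\alpha\}$ is not a transversal. So $\varphi\Rightarrow\Sigma$ for some $\Sigma$ with $\Sigma\cap x=\{\alpha\}$.

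(c) By (Ref), $\varphi\in x$. By (b), weakening and (And), the set $x$ is closed under conjunction. By (b) and (RW$_k$), if $\alpha\in x$ and $\alpha\models_k\Sigma$, then $x$ meets $\Sigma$.

Let $\Gamma\subseteq\Fm$ be finite. We find an $M$ with $|M|\leq k$ such that $\Th(M)$ agrees with $x$ on $\Gamma$. If $\Gamma\subseteq x$, take $M=\emptyset$. Otherwise let $\alpha$ be the conjunction of $\varphi$ and the members of $\Gamma\cap x$. Then $\alpha\in x$, so $\alpha\models_k\Gamma\setminus x$ fails. Any $M$ witnessing the failure is as required. Now apply Lemma~\ref{lem:compact}(a).
\end{proof}

Assume now that the sequents are also closed under (Chain). For $x\in\Tr(\varphi)$, let $H(x,\varphi)$ be the least set $H\subseteq x$ such that
\begin{itemize}
\item $\varphi\in H$, and
\item if $\beta\in x$ and $\beta\Rightarrow\Delta$ for some $\Delta\subseteq H$, then $\beta\in H$.
\end{itemize}
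This is a syntactic analogue of the hulls $H(U,x)$ of Gabbay and Schlechta (2008b). It will be the set of formulas for which a state built from $x$ and $\varphi$ is minimal.

\begin{lemma}\label{lem:hull}
If $x\in\Tr(\varphi)$ and $\beta\in H(x,\varphi)$, then $x$ is a transversal for $\beta$.
\end{lemma}
\begin{proof}
We may assume $\beta\neq\varphi$. By the definition of $H(x,\varphi)$ and weakening, there are $\varphi=\varphi_0,\varphi_1,\dots,\varphi_m=\beta$ in $x$ with $\varphi_i\Rightarrow\varphi_0,\dots,\varphi_{i-1}$ for all $i\geq1$. The formula $\chi=\varphi_1\wedge\dots\wedge\varphi_m$ belongs to $x$. Lemma~\ref{lem:tr}(b) gives $\varphi\Rightarrow\Delta,\chi$ with $\Delta\cap x=\emptyset$.

Let $\beta\Rightarrow\Sigma$. Weakening yields $\varphi_m\Rightarrow\Delta,\Sigma$ and $\varphi_0\Rightarrow\Delta,\Sigma,\chi$. By (Chain), $\varphi\Rightarrow\Delta,\Sigma$. Hence $x$ meets $\Delta\cup\Sigma$, and so it meets $\Sigma$.
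\end{proof}

\begin{proposition}\label{prop:complete}
Every set of sequents closed under System~C$_k$ is the set of sequents true in some cumulative model of width at most $k$ with asymmetric $R$.
\end{proposition}
\begin{proof}
The states are the triples $(x,\varphi,i)$ with $x\in\Tr(\varphi)$ and $i\in\mathbb Z_3$. The label of $(x,\varphi,i)$ is $M_x$, so this state lies in $\St(\beta)$ exactly when $\beta\in x$. Define
\[
(y,\psi,j)\;R\;(x,\varphi,i)\quad\text{if}\quad j=i+1\ \text{ and }\ y\cap H(x,\varphi)=\emptyset.
\]
The third coordinate makes $R$ asymmetric. Consider a state $s=(x,\varphi,i)$ in $\St(\beta)$.

\smallskip\noindent[Case $\beta\in H(x,\varphi)$]
No $R$-predecessor of $s$ lies in $\St(\beta)$. So $s$ is minimal in $\St(\beta)$.

\smallskip\noindent[Case $\beta\notin H(x,\varphi)$]
As $\beta\in x$, no $\Delta\subseteq H(x,\varphi)$ has $\beta\Rightarrow\Delta$. By Lemma~\ref{lem:tr}(a), some $y\in\Tr(\beta)$ is disjoint from $H(x,\varphi)$. The state $t=(y,\beta,i+1)$ satisfies $t\,R\,s$, and it is minimal in $\St(\beta)$ by the first case.

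\smallskip
Thus the model is cumulative, and $s$ is minimal in $\St(\beta)$ exactly when $\beta\in H(x,\varphi)$. By Lemma~\ref{lem:hull}, every sequent of the given set is true.

Suppose that $\beta\Rightarrow\Sigma$ is not in the set. By weakening and Lemma~\ref{lem:tr}(a), some $y\in\Tr(\beta)$ is disjoint from $\Sigma$. The state $(y,\beta,0)$ is minimal in $\St(\beta)$ and refutes the sequent.
\end{proof}

Proposition~\ref{prop:sound} gives $\Lg^{\cuml[k]}\subseteq\Lg^{\sysc_k}$. Applying Proposition~\ref{prop:complete} to the sequents derivable from a relation in $\Lg^{\sysc_k}$ gives $\Lg^{\sysc_k}\subseteq\Lg^{\as[k]}$. As $\Lg^{\as[k]}\subseteq\Lg^{\cuml[k]}$, Theorem~\ref{thm:k} follows.

The two propositions also show that a conditional is derivable from a set $K$ of conditionals exactly when it holds in all cumulative models of $K$ of width at most $k$.

\subsection{Models of Width One}

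At width one, Boolean disjunction makes both sequents and (Chain) unnecessary.

\begin{theorem}\label{thm:one}
Let $\Lg$ be a compact logic with conjunction and Boolean disjunction, for instance $\PDL_N$ for any $N$. Then
\[
\Lg^{\cuml[1]}=\Lg^{\as[1]}=\Lg^{\pref}=\Lg^{\mathsf{c+or}}.
\]
\end{theorem}

Clearly $\Lg^{\pref}\subseteq\Lg^{\as[1]}\subseteq\Lg^{\cuml[1]}$. At width one we have $\St(\varphi\sqcup\psi)=\St(\varphi)\cup\St(\psi)$, and a minimal state of the union is minimal in each part that contains it. Hence $\Lg^{\cuml[1]}\subseteq\Lg^{\mathsf{c+or}}$.

For the remaining inclusion, fix ${\nm}\in\Lg^{\mathsf{c+or}}$ and let $\varphi\Rightarrow\Delta$ mean $\varphi\nm\bigsqcup\Delta$. These sequents are closed under (Ref), (And) and (RW$_1$). Indeed, $C(\varphi)$ is a theory, $\sqcup$ distributes over $\wedge$, and $\alpha\models_1\Sigma$ means $\alpha\models\bigsqcup\Sigma$. So Lemma~\ref{lem:tr} applies with $k=1$. In particular, each $x\in\Tr(\varphi)$ includes $C(\varphi)$ and contains a disjunct of each Boolean disjunction that it contains.

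As in KLM's construction for System~P, a state will pair an interpretation with a formula. The next lemma uses the minimality of transversals in place of negation and material implication.

\begin{lemma}\label{lem:prime}
If $x\in\Tr(\varphi)$, $\beta\in x$ and $\varphi\sqcup\beta\nm\varphi$, then $C(\beta)\subseteq x$.
\end{lemma}
\begin{proof}
Suppose that $\beta\nm\gamma$ and $\gamma\notin x$. By Lemma~\ref{lem:tr}(b), $\varphi\Rightarrow\Delta,\beta$ for some $\Delta$ disjoint from $x$. For $\delta=\bigsqcup(\Delta\cup\{\gamma\})$ we obtain
\[
\delta\notin x,\qquad\varphi\nm\delta\sqcup\beta,\qquad\beta\nm\delta.
\]
Put $\alpha=(\delta\wedge\varphi)\sqcup\beta$. Since $\varphi\wedge(\delta\sqcup\beta)\models\alpha$, we have $\varphi\nm\alpha$. By (Eq), $C(\varphi\sqcup\beta)=C(\varphi)$, and so $\varphi\sqcup\beta\nm\alpha$. Since $\alpha\models\varphi\sqcup\beta$, another use of (Eq) gives $C(\alpha)=C(\varphi)$.

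From $\delta\wedge\varphi\nm\delta$ and $\beta\nm\delta$, the rule (Or$_\sqcup$) gives $\alpha\nm\delta$. Therefore $\delta\in C(\varphi)\subseteq x$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:pref}
$\Lg^{\mathsf{c+or}}\subseteq\Lg^{\pref}$.
\end{proposition}
\begin{proof}
The states are the pairs $(x,\varphi)$ with $x\in\Tr(\varphi)$ and $x\neq\Fm$. The label $M_x$ is a singleton, because $\Th(\emptyset)=\Fm$. Define
\[
(y,\psi)\prec(x,\varphi)\quad\text{if}\quad\varphi\models\psi\ \text{ and }\ \varphi\notin y.
\]
This relation is irreflexive, since $\varphi\in x$. If $(z,\chi)\prec(y,\psi)\prec(x,\varphi)$, then $\varphi\models\psi\models\chi$, and $\psi\notin z$ forces $\varphi\notin z$. So $\prec$ is transitive. Consider a state $s=(x,\varphi)$ in $\St(\beta)$, and put $\beta'=\varphi\sqcup\beta$.

\smallskip\noindent[Case $\varphi\in C(\beta')$]
We claim that $s$ is minimal in $\St(\beta)$. Suppose $(y,\psi)\prec s$ and $\beta\in y$. Then $\beta'\in y$. From $\beta'\nm\varphi$ and $\varphi\models\psi$ we get $\psi\sqcup\beta'\nm\psi$ by (RW), (Ref) and (Or$_\sqcup$). Lemma~\ref{lem:prime} gives $\varphi\in C(\beta')\subseteq y$, contrary to the definition of $\prec$.

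\smallskip\noindent[Case $\varphi\notin C(\beta')$]
By Lemma~\ref{lem:tr}(a), some $y\in\Tr(\beta')$ omits $\varphi$. It contains $\beta'$, and hence $\beta$. So $t=(y,\beta')$ lies in $\St(\beta)$ and $t\prec s$. Every state below $t$ omits $\beta'$, and hence $\beta$. Thus $t$ is minimal in $\St(\beta)$.

\smallskip
The model is therefore preferential. Every minimal state of $\St(\beta)$ falls under the first case, and so satisfies $C(\beta)$ by Lemma~\ref{lem:prime}. If $\gamma\notin C(\beta)$, then some $y\in\Tr(\beta)$ omits $\gamma$, and $(y,\beta)$ is minimal in $\St(\beta)$. Hence the model induces $\nm$.
\end{proof}

This completes the proof of Theorem~\ref{thm:one}. The landscape of KMS (2026, Figure~1) leaves undecided whether every System~P relation over $\PDL$ is preferential. We can now settle this.

\begin{corollary}\label{cor:p}
For every $N$, $\PDL_N^{\mathsf p}\subsetneq\PDL_N^{\pref}$.
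\end{corollary}
\begin{proof}
We derive (Or$_\sqcup$) in System~P. Let $\varphi\nm\gamma$ and $\psi\nm\gamma$, and put $\chi=\varphi\sqcup\psi$. Let $F$ be a finite set containing the variables of $\varphi$, $\psi$ and $\chi$. For $\alpha$ over $F$, let $\alpha^*=\alpha\vee\dots\vee\alpha$ with $2^{|F|}$ disjuncts.

By locality, downward closure and the empty team property, $X\models\alpha^*$ exactly when $\{v\}\models\alpha$ for all $v\in X$. Consequently $\chi^*\equiv(\varphi\vee\psi)^*$ and $\chi\models\chi^*$. Repeated use of (Or$_\vee$), together with (Ref) and (LLE), gives $\chi^*\nm\gamma$ and $\chi^*\nm\chi$. Now (CM) and (LLE) give $\chi\nm\gamma$.

For strictness, take a single state labelled by the team of all valuations. Then $p\nm\bot$ and $\neg p\nm\bot$ hold, but $p\vee\neg p\nm\bot$ fails.
\end{proof}

By Theorem~\ref{thm:one}, transitivity of $R$ is no restriction at width one. This changes at width two.

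\begin{example}\label{ex:loop}
Let $|N|\geq2$, and let $v_i$, for $i\in\mathbb Z_4$, be valuations with pairwise different restrictions to two fixed variables. Take states $s_i$ labelled by $\{\{v_i\}\}$, and states $t_0,t_1$ with $\ell(t_j)=\{\{v_j\},\{v_{j+2}\}\}$. Let $R$ consist of all pairs $(s_{i+1},s_i)$ and $(t_j,s_i)$. Each $\St(\varphi)$ contains some $t_j$ or is included in some $\{s_i,s_{i+1}\}$, so it is smooth.

Let $\varphi_i$ be a classical formula true at $v_i,v_{i+1}$ and false at the other two valuations. The only minimal state of $\St(\varphi_i)$ is $s_{i+1}$. Hence $\varphi_i\nm\varphi_{i+1}$ for all $i$, while $\varphi_0\nm\varphi_3$ fails.

This violates KLM's rule (Loop), which holds in ordered models. Indeed, from a minimal state of $\St(\varphi_0)$ one can descend weakly to minimal states of $\St(\varphi_1)$, $\St(\varphi_2)$, $\St(\varphi_3)$ and $\St(\varphi_0)$ in turn, and transitivity forces all these states to coincide. Thus $\PDL_N^{\cuml[2]}\not\subseteq\PDL_N^{\ord}$. The same model shows $\TPL_N^{\pref}\neq\TPL_N^{\sysc}$.
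\end{example}

\subsection{Postulates for Larger Width}

We show that Theorem~\ref{thm:one} has no analogue for finite $k\geq2$. In this subsection, $\PDL$ without an index ranges over all $\PDL_N$ with finite $N$.

\begin{definition}
A class $\mathcal K$ of entailment relations is \emph{$m$-testable} if it contains every relation $\nm$ with the following property: for any $\varphi_1,\dots,\varphi_m$, some member of $\mathcal K$ over the same logic assigns to each $\varphi_i$ the same consequences as $\nm$.
\end{definition}

Suppose that $\mathcal K$ is defined by postulates whose instances are Boolean combinations of at most $m$ conditionals. Then $\mathcal K$ is $m$-testable, since each instance involves at most $m$ antecedents. There may be infinitely many postulates, with arbitrary side conditions that do not mention $\nm$. For example, $\PDL^{\sysc}$ and $\PDL^{\mathsf{c+or}}$ are $3$-testable.

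\begin{theorem}\label{thm:neg}
Let $k\geq2$ be finite and $m\geq1$. No class $\mathcal K$ with
\[
\PDL^{\ord[2]}\subseteq\mathcal K\subseteq\PDL^{\cuml[k]}
\]
is $m$-testable.
\end{theorem}

The proof uses a directed graph with large out-degree and no short directed cycles. Let $q=k\cdot2^{m+1}+1$ and $W=\mathbb Z_q$. For $u\in W$, put
\[
E(u)=\{u+2^i\mid0\leq i\leq m+1\},\qquad D_u=W\setminus E(u).
\]

\begin{lemma}\label{lem:graph}
For all $u,v\in W$ and $P\subseteq W$:
\begin{enumerate}[(a)]
\item $|E(u)|=m+2$ and $u\in D_u$.
\item If $u\neq v$, then $|E(u)\cap E(v)|\leq1$. In particular, $D_u\neq D_v$.
\item If $1\leq|P|\leq k$, then $P\subseteq D_t$ for some $t\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $2^{m+1}<q$.

For (b), a common element $u+2^i=v+2^j$ gives $2^i-2^j\equiv v-u\pmod q$. As $q>2^{m+2}$, this congruence determines the non-zero integer $2^i-2^j$, which in turn determines $i$ and $j$.

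If (c) fails, every $t\in P$ has a successor in $E(t)\cap P$. Then there is a directed cycle of length at most $k$. Its steps sum to a positive multiple of $q$, although the sum is at most $k\cdot2^{m+1}<q$.
\end{proof}

Choose a finite $N$ with $2^{|N|}\geq q$, and identify $W$ with a set of valuations over $N$. Put $A_\varphi=\{u\in W\mid\{u\}\models\varphi\}$. For $U,A\subseteq W$, define
\[
f_U(A)=\begin{cases}A\setminus\{t\}&\text{if }A=D_t\text{ with }t\in U,\\A&\text{otherwise.}\end{cases}
\]
Let $\varphi\nm_U\psi$ hold if $f_U(A_\varphi)\subseteq A_\psi$.

\begin{proposition}\label{prop:global}
No cumulative model of width at most $k$ induces $\nm_W$.
\end{proposition}
\begin{proof}
For $A\subseteq W$, Proposition~\ref{prop:yv} provides a formula $\chi_A$ whose models are $\emptyset$ and the teams $\{u\}$ with $u\in A$. Suppose that a model of width at most $k$ induces $\nm_W$.

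Since $f_W(W)=W$, we have $\top\nm_W\chi_W$ but not $\top\nm_W\bot$. So some minimal state $s$ of $\St(\top)$ satisfies $\chi_W$ and has a non-empty team in its label. The set $P=\{u\in W\mid\{u\}\in\ell(s)\}$ therefore has between $1$ and $k$ elements.

By Lemma~\ref{lem:graph}(c), $P\subseteq D_t$ for some $t\in P$. Then $s\in\St(\chi_{D_t})$, and $s$ is minimal there because it is minimal in $\St(\top)$. As $\{t\}\in\ell(s)$, this contradicts $\chi_{D_t}\nm_W\chi_{D_t\setminus\{t\}}$.
\end{proof}

\begin{proposition}\label{prop:local}
If $|U|\leq m$, then an ordered model of width at most two induces $\nm_U$.
\end{proposition}
\begin{proof}
Let $P\subseteq W$ have one or two elements. Call $P$ \emph{safe} if no $t\in U\cap P$ has $P\subseteq D_t$. Call $P$ \emph{$A$-safe} if $P\subseteq A$ and no $t\in U\cap P$ has $P\subseteq D_t\subseteq A$. Safe subsets of $A$ are $A$-safe. We first note:
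\begin{equation}\tag{$*$}
\text{for distinct }d,t\in W\text{ there is }v\in D_t\text{ such that }\{d,v\}\text{ is safe.}
\end{equation}
Indeed, by Lemma~\ref{lem:graph}(a) and (b), we can pick $v\in E(d)\setminus(E(t)\cup U)$. Then $v\notin U$ and $\{d,v\}\not\subseteq D_d$.

The model has a lower state $Q$ for every safe set $Q$, labelled by $\{\{u\}\mid u\in Q\}$. It has an upper state $(P,A)$ whenever $A\subseteq W$ and $P$ is $A$-safe, labelled by $\{\{u\}\mid u\in P\}$. The only comparisons are
\[
Q\prec(P,A)\quad\text{if}\quad Q\not\subseteq A.
\]
This is a finite strict partial order, so all sets of states are smooth.

Call $Q$, respectively $P$, the \emph{support} of the state. Let $\St_A$ be the set of states with support inside $A$, so that $\St(\varphi)=\St_{A_\varphi}$. Let $g(A)\subseteq A$ be the union of the supports of the minimal states of $\St_A$. It suffices to show $g=f_U$.

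\smallskip\noindent[Case $A=D_t$ with $t\in U$]
By $(*)$, each $d\in D_t\setminus\{t\}$ lies in a safe set $Q_d\subseteq D_t$. Lower states are minimal, so $d\in g(A)$.

Now take a state of $\St_A$ whose support contains $t$. Its support is not safe, so it is an upper state $(P,B)$. Since $P$ is $B$-safe, there is some $d\in D_t\setminus B$. We have $d\neq t$, because $t\in P\subseteq B$. Then $Q_d\prec(P,B)$, and the state is not minimal. Hence $g(A)=A\setminus\{t\}$.

\smallskip\noindent[Case $A\neq D_t$ for all $t\in U$]
Each upper state $(P,A)$ is minimal in $\St_A$. So it suffices to place every $u\in A$ in an $A$-safe set.

If $\{u\}$ is not $A$-safe, then $u\in U$ and $D_u\subsetneq A$. Pick $v\in A\cap E(u)$, so that $\{u,v\}\not\subseteq D_u$. If $\{u,v\}$ is not $A$-safe either, then $D_v\subseteq A$. In that case $(*)$ gives a safe set $\{u,v'\}$ with $v'\in D_v\subseteq A$. Hence $g(A)=A$.
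\end{proof}

Given $\varphi_1,\dots,\varphi_m$, let $U=\{t\mid D_t=A_{\varphi_i}\text{ for some }i\}$. Then $|U|\leq m$, and $\nm_U$ assigns to each $\varphi_i$ the same consequences as $\nm_W$. We have ${\nm_U}\in\mathcal K$ by Proposition~\ref{prop:local}, but ${\nm_W}\notin\mathcal K$ by Proposition~\ref{prop:global}. This proves Theorem~\ref{thm:neg}.

With valuations in place of singleton teams, the same proof gives the theorem for classical propositional logic.

\subsection{The Width of System C}

Put $w(N)=\binom{2^n}{2^{n-1}}$ if $N$ is finite of size $n$, and $w(N)=|N|$ if $N$ is infinite. The following theorem sharpens Proposition~\ref{prop:kms} to the optimal size of labels.

\begin{theorem}\label{thm:width}
For every $N$,
\[
\PDL_N^{\sysc}=\PDL_N^{\str[w(N)]}=\PDL_N^{\cuml[w(N)]}.
\]
Moreover, $\PDL_N^{\cuml[\kappa]}\subsetneq\PDL_N^{\cuml[\lambda]}$ whenever $1\leq\kappa<\lambda\leq w(N)$.
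\end{theorem}

We derive it from a criterion that holds for every logic with conjunction, compact or not. For a theory $T$, let $\varphi\nm^T\psi$ hold if $\varphi\notin T$ or $\psi\in T$.

\begin{lemma}\label{lem:test}
The relation $\nm^T$ satisfies System~C. It is induced by a cumulative model of width at most $\kappa$ if and only if $T=\Th(M)$ for some $M$ with $|M|\leq\kappa$.
\end{lemma}
\begin{proof}
The rules of System~C hold because $T$ is closed under entailment and contains $\varphi\wedge\psi$ exactly when it contains both conjuncts. If $T=\Th(M)$, a single state labelled by $M$, with empty $R$, induces $\nm^T$.

Conversely, take a model inducing $\nm^T$. Since $\Fm=\Th(\emptyset)$, we may assume that there is some $\psi\notin T$. Choose $\alpha\in T$. Some minimal state $s$ of $\St(\alpha)$ fails $\psi$, and $T\subseteq\Th(\ell(s))$. Suppose that $\ell(s)\models\beta$ for some $\beta\notin T$. Then $s$ is minimal in $\St(\alpha\wedge\beta)$, which contradicts $\alpha\wedge\beta\nm^T\psi$. So $T=\Th(\ell(s))$.
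\end{proof}

\begin{theorem}\label{thm:crit}
For a logic $\Lg$ with conjunction and a cardinal $\kappa\geq1$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\Lg^{\sysc}=\Lg^{\str[\kappa]}$.
\item $\Lg^{\sysc}=\Lg^{\cuml[\kappa]}$.
\item Every theory equals $\Th(M)$ for some $M$ with $|M|\leq\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness of System~C shows that (a) implies (b), and Lemma~\ref{lem:test} shows that (b) implies (c).

The step from (c) to (a) is the construction of KLM with smaller labels. Given ${\nm}\in\Lg^{\sysc}$, take the theories $C(\varphi)$ as states. Label each state $s$ by a set of size at most $\kappa$ whose theory is $s$. Let $t\,R\,s$ if $t\neq s$ and $t=C(\psi)$ for some $\psi\in s$. By (Eq), $R$ is asymmetric.

The state $C(\varphi)$ lies in $\St(\varphi)$, and $C(\varphi)\,R\,s$ for every other $s\in\St(\varphi)$. By asymmetry, it is the unique minimal state. So the model is strong and induces $\nm$.
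\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
For the equalities, we check condition (c) with $\kappa=w(N)$. For strictness, by Lemma~\ref{lem:test} it suffices to find a set $M$ of $\lambda$ teams such that $\Th(M')=\Th(M)$ implies $M\subseteq M'$.

\smallskip\noindent[Case $N$ finite of size $n$]
By Lemma~\ref{lem:compact}(b), every theory has the form $\Th(M)$. By downward closure, we may keep only the inclusion-maximal teams of $M$. They form an antichain of subsets of a set of size $2^n$. By Sperner's (1928) theorem, such an antichain has at most $w(N)$ members.

For strictness, let $M$ consist of $\lambda$ teams of size $2^{n-1}$, and let $\Th(M')=\Th(M)$. Then $M'\neq\emptyset$, $M\models\Theta_{M'}$ and $M'\models\Theta_M$. For each $X\in M$ there are thus $X'\in M'$ and $X''\in M$ with $X\subseteq X'\subseteq X''$. Comparing sizes gives $X=X'$.

\smallskip\noindent[Case $N$ infinite]
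Condition (c) follows from Lemma~\ref{lem:compact}(b), as $|\Fm|=|N|$.

For strictness, let $e_p$ be the valuation that makes only $p$ true. Choose $I\subseteq N$ of size $\lambda$ and put $M=\{\{e_p\}\mid p\in I\}$. Let $\Th(M')=\Th(M)$ and $p\in I$. Some $X\in M'$ fails $\neg p$. It satisfies $\mathrm{dep}(r)$ for all $r\in N$, so it is a singleton. It also satisfies $\neg p\vee\neg r$ for all $r\neq p$. Hence $X=\{e_p\}$.
\end{proof}

For $\kappa=1$, condition (c) asks for what database theory calls Armstrong models (Fagin 1982). Ding et al.\ (2024) use a property of this kind for their logic, and Theorem~\ref{thm:crit} shows that it is necessary. In $\TPL_N$, flatness gives $\Th(M)=\Th(\{\bigcup M\})$. Hence $\TPL_N^{\sysc}=\TPL_N^{\str[1]}$ for every $N$, which contains the asymmetric representation of KMS.

Condition (c) can also fail for all $\kappa$. Consider the sentences of first-order dependence logic. The theory generated by the sentences ``there are at least $n$ elements'' omits the sentence that expresses infinity of the domain (V\"a\"an\"anen 2007), although all its models satisfy that sentence. So System~C is incomplete for the cumulative models of this logic.

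\section{Conclusion}

We have characterized cumulative entailment of every finite width over compact logics with conjunction. For propositional dependence logic, the widths form a strict hierarchy from preferential entailment to System~C, shown in Figure~\ref{fig:landscape}. Its two ends are given by finitely many postulates. Uniformly over finite sets of variables, no finite width $k\geq2$ is given by postulates with a bounded number of conditionals.

\begin{figure}[ht]
\[
\begin{array}{c}
\boxed{\PDL_N^{\sysc}=\PDL_N^{\cuml}=\PDL_N^{\cuml[w(N)]}=\PDL_N^{\str[w(N)]}}\\
\vdots\\
\boxed{\PDL_N^{\sysc_2}=\PDL_N^{\cuml[2]}=\PDL_N^{\as[2]}}\\
\big|\\
\boxed{\PDL_N^{\mathsf{c+or}}=\PDL_N^{\sysc_1}=\PDL_N^{\cuml[1]}=\PDL_N^{\as[1]}=\PDL_N^{\pref}}\\
\big|\\
\boxed{\PDL_N^{\mathsf p}}
\end{array}
\]
\caption{The width hierarchy for $|N|\geq2$. Each upward step is a strict inclusion.}
\label{fig:landscape}
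\end{figure}

Two topics remain for future work. Ordered models of width $k\geq2$ need a different calculus, by Example~\ref{ex:loop}. We have also not determined the complexity of derivability in System~C$_k$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ding, Y.; Manoorkar, K.; Switrayni, N.~W.; and Wang, R. 2024. Defeasible reasoning on concepts. arXiv:2409.04887.

Fagin, R. 1982. Horn clauses and database dependencies. \emph{Journal of the ACM} 29(4).

Freund, M., and Lehmann, D. 1993. Nonmonotonic inference operations. \emph{Bulletin of the IGPL} 1(1). arXiv:cs/0202031.

Gabbay, D.~M., and Schlechta, K. 2008a. Cumulativity without closure of the domain under finite unions. arXiv:0808.3077.

Gabbay, D.~M., and Schlechta, K. 2008b. Logical tools for handling change in agent-based systems. arXiv:0811.0074.

Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.

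Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44:167--207.

Lehmann, D. 1992. Plausibility logic. In \emph{Computer Science Logic (CSL '91)}, 227--241. Springer.

Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. arXiv:2505.08522.

Schlechta, K. 1996. Completeness and incompleteness for plausibility logic. \emph{Journal of Logic, Language and Information} 5(2).

Scott, D. 1974. Completeness and axiomatizability in many-valued logic. In \emph{Proceedings of the Tarski Symposium}. American Mathematical Society.

Sperner, E. 1928. Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift} 27:544--548.

V\"a\"an\"anen, J. 2007. \emph{Dependence Logic}. Cambridge University Press.

Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Annals of Pure and Applied Logic} 167(7):557--589.

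\endgroup

\appendix
\section*{Supplemental Material}

\section{Complete Proofs}

This part supplies the two proofs postponed from the main text.

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Consider a local team logic over $N$. Let $K$ be the set of families $(X_F)$, indexed by the finite non-empty $F\subseteq N$, in which $X_F$ is a team over $F$ and $X_G|_F=X_F$ whenever $F\subseteq G$. It is a closed subset of a product of finite discrete spaces, and so it is compact. The restrictions of any team form a member of $K$.

Conversely, given $(X_F)\in K$, put $X=\{v\mid v|_F\in X_F\text{ for all }F\}$. Let $u\in X_F$. For finite $G\supseteq F$, the sets $\{v\mid v|_F=u,\ v|_G\in X_G\}$ are non-empty and closed in $\{0,1\}^N$, and they shrink as $G$ grows. They therefore have a common element, which lies in $X$. Thus $X|_F=X_F$ for all $F$.

By locality, the map $(X_F)\mapsto\Th(\{X\})$ is continuous, and its image consists of the theories of all teams. This image is compact and hence closed. We turn to the two statements about compact logics.

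(a) Intersection of $k$ sets is a continuous operation on $\{0,1\}^{\Fm}$. So the sets $\Th(M)$ with $1\leq|M|\leq k$ form a continuous image of a compact space. Together with $\Th(\emptyset)$ they form a closed set, and $x$ lies in its closure by assumption.

(b) Let $T$ be a theory and $\psi\notin T$. For $\alpha\in T$, the set of all $\Th(\{\omega\})$ with $\omega\models\alpha$ and $\omega\not\models\psi$ is closed and non-empty. These sets have the finite intersection property, because $T$ is closed under conjunction. Hence some $\omega_\psi$ satisfies all of $T$ and fails $\psi$. Take $M=\{\omega_\psi\mid\psi\notin T\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Weakening and replacement are instances of (RW$_k$). So is (Split$_k$): if at most $k$ teams each satisfy one of $k+1$ disjuncts, then some disjunct is not needed.

Conversely, assume $\varphi\Rightarrow\Delta,\alpha$ and $\alpha\models_k\Sigma$. Let $F\subseteq N$ be finite and non-empty and contain the variables of $\alpha$ and $\Sigma$. Let $M$ be the set of teams over $F$ that satisfy $\alpha$. Then $\alpha\equiv\Theta_M$, so we may replace $\alpha$ by $\Theta_M$.

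Suppose that one of the conclusions obtained so far is $\Theta_{M'}$ with $|M'|>k$. Partition $M'$ into non-empty sets $M_0,\dots,M_k$. Then $\Theta_{M'}\equiv\bigsqcup_j\Theta_{M_j}$. Replacement and (Split$_k$) turn this conclusion into the conclusions $\Theta_{M'\setminus M_i}$ for $0\leq i\leq k$. Their index sets are smaller and non-empty. After finitely many steps, all conclusions outside $\Delta$ have the form $\Theta_{M'}$ with $M'\subseteq M$ and $1\leq|M'|\leq k$.

For each such $M'$, extend its teams to teams over $N$. By locality and $\alpha\models_k\Sigma$, some $\sigma\in\Sigma$ holds in all of them. Locality and downward closure give $\Theta_{M'}\models\sigma$. Replacement and weakening now yield $\varphi\Rightarrow\Delta,\Sigma$.
\end{proof}

\end{document}
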